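\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\title{Convergence of stochastic gradient descent under a local \L{}ojasiewicz condition: the role of isotropic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stochastic gradient descent (SGD) with step sizes of order $k^{-q}$ and unbiased noise of constant covariance, for losses with a Lipschitz gradient. Under a \L{}ojasiewicz inequality, bounded iterates are known to converge when $q>2/3$. We show that below this value the shape of the noise decides. If the covariance is a multiple of the identity, then under Chatterjee's local condition the iterates stay in the ball and converge with high probability for every $q\in(1/2,1)$. For every other covariance there is a Polyak--\L{}ojasiewicz loss on which they almost surely fail to converge when $q\le 2/3$. For a general \L{}ojasiewicz exponent $\beta$, the critical value of $q$ for isotropic noise, over all dimensions, is $2\beta/(2\beta+1)$. The proof couples SGD with a Langevin diffusion on the whole time axis, without any convexity, and bounds the displacement of the diffusion by its free energy.
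\end{abstract}

\section{Introduction}
Stochastic gradient descent for a loss $F:\R^d\to[0,\infty)$, with step sizes of Robbins--Monro type, is the iteration
\begin{equation}\label{sgd}
\theta_{k+1}=\theta_k-\eta_k\big(\nabla F(\theta_k)+Z_k\big),\qquad \eta_k=\frac{\gamma}{(k+n_0)^q},
\end{equation}
where $Z_k$ is the gradient noise, $\gamma>0$, $n_0\ge1$ and $1/2<q<1$. In overparametrized models the minimizers of $F$ are not isolated. The loss may then tend to zero while the parameters keep traveling. This matters most when the landscape is only controlled locally.

Chatterjee \cite{Ch} proved that gradient descent converges inside a ball on which a quantitative \L{}ojasiewicz inequality holds, and he verified this condition for deep networks of finite width. An and Lu \cite{AL} obtained a counterpart for SGD with noise that vanishes together with the loss. They also gave a negative result for noise of bounded variance \cite[Theorem 4.4]{AL}. They take centered i.i.d.\ vectors $\xi_k$, rotate each of them onto one common direction by an orthogonal matrix $\mathcal O_k$, and show that \eqref{sgd} with $Z_k=\mathcal O_k\xi_k$ leaves the ball almost surely.

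In that example $\mathcal O_k$ is computed from $\xi_k$. The rotated noise therefore has a nonzero conditional mean, and this bias carries the iterates away. It leads us to the following question.
\begin{quote}
\emph{Suppose that $\mathcal O_k$ may depend on the whole past but must be chosen before $\xi_k$ is drawn, so that SGD remains unbiased. For which laws of $\xi_k$ can the iterates still be driven out of the ball?}
\end{quote}
For laws with six moments, the answer depends only on the covariance. If it is a multiple of the identity, no choice of rotations succeeds, for any $q>1/2$ (Theorem \ref{thm:main}). If it is not, then for $q<2/3$ there is a loss on which the iterates escape without any rotation at all (Theorem \ref{thm:ratchet}).

The positive result holds for every \L{}ojasiewicz exponent $\beta\in[1/2,1)$ as soon as
\[
q>q_\beta:=\frac{2\beta}{2\beta+1}\in\Big[\frac12,\frac23\Big).
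\]
For isotropic noise this improves the known condition $q>2/3$ for every $\beta$, and Theorem \ref{thm:funnel} shows that $q_\beta$ cannot be lowered. One step of the proof may be useful elsewhere: with high probability, SGD follows an exact solution of the associated stochastic differential equation for all times (Proposition \ref{prop:couple}).

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $B(\theta,r)$ for a closed ball, and $\mathcal W_2$ for the quadratic Wasserstein distance. For a probability density $\rho$ we set $\Ent(\rho)=\int\rho\log\rho$. The positive constants $c,C$ may change from line to line.

\section{Preliminaries}
Let $F:\R^d\to[0,\infty)$ be continuously differentiable, and let $\theta_0$ be deterministic.

\begin{assumption}[local \L{}ojasiewicz condition]\label{a1}
There are $r,\alpha>0$ and $\beta\in[1/2,1)$ such that
\[
|\nabla F|^2\ge\alpha F^{2\beta}\ \text{ on }B(\theta_0,r),\qquad
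\ell:=\frac{F(\theta_0)^{1-\beta}}{(1-\beta)\sqrt\alpha}<r .
\]
\end{assumption}

\begin{assumption}[smoothness]\label{a2}
$\nabla F$ is $C_L$-Lipschitz on $B(\theta_0,r)$.
\end{assumption}

For $\beta=1/2$, Assumption \ref{a1} is the condition $4F(\theta_0)<r^2\alpha$ of \cite{Ch,AL}. We do not need the lower bound on $F$ near the boundary that is assumed in \cite{AL}, and the minimizers need not form a manifold.

Along the gradient flow $\varphi_t$ from $\theta_0$ we have $-\frac{d}{dt}F^{1-\beta}\ge(1-\beta)\sqrt\alpha\,|\dot\varphi_t|$ and $\frac{d}{dt}F\le-\alpha F^{2\beta}$. So the flow has length at most $\ell$, and $F(\varphi_t)=O(t^{-1/(2\beta-1)})$, with exponential decay if $\beta=1/2$.

For almost sure statements we use a global version of the two assumptions:
\begin{equation}\label{global}
\nabla F\text{ is $C_L$-Lipschitz on }\R^d,\qquad |\nabla F|^2\ge\alpha\min\{F,1\}^{2\beta}\ \text{ on }\R^d .
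\end{equation}
Recall that a non-negative function on $\R^d$ with $C_L$-Lipschitz gradient satisfies $|\nabla F|^2\le2C_LF$.

\subsection*{Stochastic gradients}
Let $(\cF_k)$ be a filtration such that $Z_k$ is $\cF_{k+1}$-measurable.

\begin{assumption}\label{a3}
There are a matrix $\Sigma\ne0$ and a constant $C_Z$ such that, for all $k$,
\[
\E[Z_k\mid\cF_k]=0,\qquad \E[Z_kZ_k^\top\mid\cF_k]=\Sigma,\qquad \E[|Z_k|^6\mid\cF_k]\le C_Z .
\]
\end{assumption}

We call the noise \emph{isotropic} if $\Sigma=\sigma^2I$. This restricts only the second moments. The conditional law may be discrete or skewed, and it may be chosen by an adversary who sees the past. In particular, $Z_k=\mathcal O_k\xi_k$ is isotropic if $\mathcal O_k$ is $\cF_k$-measurable and $\xi_k$ is independent of $\cF_k$, centered, and of covariance $\sigma^2I$.

\subsection*{Comparison to previous convergence results}
The results closest to ours are the following.
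\begin{itemize}
\item \cite{Ta,DK,QMM}: Under \L{}ojasiewicz inequalities, bounded iterates converge. Tadi\'c's condition requires $q>3/4$. Dereich and Kassing reach $q>2/3$, and Qiu, Ma and Milzarek obtain the same range with momentum. In \cite{DK} it is suggested that $2/3$ cannot be lowered in general, on the basis of a continuous-time counterexample in \cite{DK2}. Our results identify the covariances for which this is so.
\item \cite{MHKC,WKAD}: These works allow every $q>1/2$. The local result of \cite{MHKC} is for minimizers with a positive definite Hessian, and the rates in \cite{WKAD} concern the values of the loss.
\item \cite{Wo,AL}: The step size is constant and the variance is bounded by a multiple of the loss. The trajectory then has finite length, which is not the case under Assumption \ref{a3}.
\end{itemize}
Diffusion approximations of SGD are usually stated on a finite time interval \cite{LTE}, or for marginal laws under a dissipativity condition \cite{CYBJ}. The comparison through Girsanov's theorem is standard when Gaussian noise is injected \cite{Da,RRT}. We extend it to martingale noise by a Lindeberg replacement in $\mathcal W_2$; see \cite{Zh} for such an argument for i.i.d.\ sums.

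Bounding displacement by entropy production goes back to Nash \cite{Na}, and we use the formulation of \cite{JKO,AGS}. Our first counterexample is a Brownian ratchet \cite{Re}, repeated at all scales. That anisotropic noise can create currents in SGD was observed in \cite{CS}; see also the cycling example in \cite{DML}.

\section{Main result}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold with $\Sigma=\sigma^2I$, and let $q_\beta<q<1$. For every $\delta>0$ there is $n_*$ such that, for $n_0\ge n_*$, with probability at least $1-\delta$ all iterates of \eqref{sgd} lie in $B(\theta_0,r)$ and converge to a point $\theta_*$ with $F(\theta_*)=0$. The number $n_*$ depends only on $\delta,d,\alpha,\beta,r,C_L,\sigma,C_Z,\gamma,q$ and a positive lower bound for $r-\ell$.
\end{thm}

\begin{cor}\label{cor}
Let \eqref{global} and Assumption \ref{a3} hold with $\Sigma=\sigma^2I$, and let $q_\beta<q<1$. Then for all $\theta_0$, $\gamma$ and $n_0$, the iterates converge almost surely to a zero of $F$.
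\end{cor}

Set $t_k=\sum_{i<k}\eta_i$, and define the temperature by $\eps(t)=\sigma^2\eta_k/2$ for $t_k\le t<t_{k+1}$. It is non-increasing. Since $t_{k+1}\le\gamma(k+n_0)^{1-q}/(1-q)$, we have, uniformly in $n_0$,
\begin{equation}\label{temp}
\eps(t)\le Ct^{-a},\qquad a:=\frac q{1-q}.
\end{equation}
The condition $q>q_\beta$ is equivalent to $a>2\beta$. We always take $n_0$ so large that $\eta_0\le1$, $\eps(0)\le1$, and $\eps(t)\le2\eps(t+2)$ for all $t$. For a bounded Lipschitz vector field $G$, consider
\begin{equation}\label{sde}
dX_t=-G(X_t)\,dt+\sqrt{2\eps(t)}\,dW_t .
\end{equation}

The proof has three steps.
\begin{enumerate}
\item[(1)] SGD can be coupled with \eqref{sde} for all times. This needs only $q>1/2$.
\item[(2)] For $G=\nabla F$, the diffusion moves at most about $\sqrt{S(F+\eps)}$ in time $S$, up to a logarithm. Isotropy is essential here. Summing the norms of the gradients would give a term $S\sqrt\eps$ instead, which is the source of the exponent $2/3$.
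\item[(3)] If $a>2\beta$, the loss decays faster than $1/t$. The displacements over dyadic time intervals are then summable.
\end{enumerate}

We begin with an estimate over one unit of time, which is proved in the Appendix.

\begin{lem}\label{lem:block}
Let $\theta_k$ follow \eqref{sgd} with $G$ in place of $\nabla F$ and with isotropic noise. Let $0<\omega\le1/6$ and $1\le t_l-t_k\le2$. Then the $\mathcal W_2$-distance between the conditional law of $\theta_l$ given $\cF_k$ and the law at time $t_l$ of \eqref{sde} started from $\theta_k$ at time $t_k$ is at most $C\eta_k^{1-\omega}$. Here $C$ depends only on $\omega,d,\sigma,C_Z$, $\sup|G|$ and the Lipschitz constant of $G$.
\end{lem}

The dynamics may amplify these errors exponentially. We therefore remove each error during the next unit of time by a small change of drift, and pay for the change in relative entropy.

\begin{prop}\label{prop:couple}
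In the setting of Lemma \ref{lem:block}, choose $\omega$ with $2q(1-\omega)>1$. The iterates can be coupled with a process $X$, distributed as the solution of \eqref{sde} with $X_0=\theta_0$, so that
\[
\Pr\big(|\theta_k-X_{t_k}|\le\eta_k^{1/3}\ \text{ for all }k\big)\ge1-C\Big(\sum_{k\ge0}\eta_k^{2-2\omega}\Big)^{1/2}.
\]
The right side tends to $1$ as $n_0\to\infty$.
\end{prop}

\begin{proof}
We may assume that $(\cF_k)$ is generated by the noise. Choose $0=k_0<k_1<\cdots$ such that $T_j=t_{k_j}$ satisfies $1\le T_{j+1}-T_j\le2$, and put $h_j=\eta_{k_j}$. Then $\sum_jh_j^{1-2\omega}\le C\sum_k\eta_k^{2-2\omega}$.

We construct the noise and a Brownian motion $W$ block by block. Let $\mathcal G_j$ be generated by everything drawn before block $j$. Let $X^j$ solve \eqref{sde} on $[T_j,T_{j+1}]$, starting from $\theta_{k_j}$. Given $\mathcal G_j$, draw the noise of block $j$ from its conditional law given the earlier noise, and draw the increments of $W$ on the block from Wiener measure. Couple the two so that $(\theta_{k_{j+1}},X^j_{T_{j+1}})$ is optimal for $\mathcal W_2$. This is possible by measurable selection of optimal couplings and the gluing lemma \cite[Chapters 1 and 5]{Vi}. By Lemma \ref{lem:block},
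\[
e_j:=\theta_{k_{j+1}}-X^j_{T_{j+1}}\quad\text{satisfies}\quad \E|e_j|^2\le Ch_j^{2-2\omega}.
\]
The iterates have the correct law. Moreover, $W$ is a Brownian motion for the filtration that equals $\mathcal G_j\vee\sigma(W_s:s\le t)$ for $T_j\le t<T_{j+1}$.

Put $e_{-1}=0$ and
\[
\widetilde X_t=X^j_t-\frac{T_{j+1}-t}{T_{j+1}-T_j}\,e_{j-1},\qquad T_j\le t\le T_{j+1}.
\]
This process is continuous and adapted. It solves \eqref{sde} with an additional adapted drift $w_t$, where $|w_t|\le C|e_{j-1}|$ on block $j$. For adapted $u$, the relative entropy of the law of $W+\int_0^\cdot u\,dt$ with respect to Wiener measure is at most $\frac12\E\int_0^\infty|u|^2dt$ \cite{Le}. Applying the solution map of \eqref{sde}, we see that the relative entropy of the law of $\widetilde X$ with respect to that of $X$ is at most
\[
\E\int_0^\infty\frac{|w_t|^2}{4\eps(t)}\,dt\le C\sum_jh_j^{1-2\omega}.
\]
By Pinsker's inequality, we can construct $X$ so that $X_t=\widetilde X_t$ for all $t$, outside an event of probability $C(\sum_k\eta_k^{2-2\omega})^{1/2}$.

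It remains to compare $\theta_k$ with $\widetilde X_{t_k}$. By Gronwall's and Burkholder's inequalities, the maximum of $|\theta_k-X^j_{t_k}|$ over block $j$ has sixth moment at most $Ch_j^3$. So it exceeds $h_j^{1/3}/4$ with probability at most $Ch_j$. The same holds for $|e_{j-1}|$, because $\omega\le1/6$. Summing over $j$ completes the proof.
\end{proof}

The next lemma uses no \L{}ojasiewicz inequality.

\begin{lem}\label{lem:speed}
Let $F\ge0$ have a bounded Lipschitz gradient, and let $X$ solve \eqref{sde} with $G=\nabla F$ and $X_s=x$. Then for all $S\ge2$,
\[
\E|X_{s+S}-x|^2\le CS\Big(F(x)+\eps(s)\log\frac S{\eps(s)}\Big).
\]
\end{lem}

\begin{proof}
Shift time so that $s=0$. Write $\eps_0=\eps(0)$, let $\rho_t$ be the law of $X_t$, and let $\varphi$ be the gradient flow from $x$. For $t\le1$, Gronwall's inequality gives $\E|X_t-\varphi_t|^2\le C\eps_0$. Also $|\varphi_1-x|^2\le F(x)$, and $\sqrt F$ is Lipschitz. Hence
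\begin{equation}\label{first}
\E|X_1-x|^2+\E F(X_1)\le C(F(x)+\eps_0).
\end{equation}
On $[0,1]$, the process $X-\varphi$ differs from $\int\sqrt{2\eps}\,dW$ by a drift of mean square at most $C\eps_0$. By the entropy bound used above, $\rho_1$ has relative entropy at most $C$ with respect to a Gaussian of variance comparable to $\eps_0$. Thus $\Ent(\rho_1)\le C+\frac d2\log(1/\eps_0)$.

For $1\le t\le S$ we have the crude bound $\E|X_t-x|^2\le CS^2$. Gaussians minimize $\Ent$ for a given second moment, so $\Ent(\rho_t)\ge-K$ with $K=C\log S$. Consider the free energy
\[
\mathcal E(t)=\int F\,d\rho_t+\eps(t)\big(\Ent(\rho_t)+K\big)\ge0 .
\]
It does not increase at the jumps of $\eps$, because these jumps are downward. On an interval $[t',t'')$ where $\eps$ is constant, $\rho_t$ is the $\mathcal W_2$-gradient flow of $\mathcal E$. The energy identity for this flow (\cite{JKO}, \cite[Section 11.2]{AGS}) gives
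\[
\mathcal W_2(\rho_{t'},\rho_{t''})^2\le(t''-t')\big(\mathcal E(t')-\mathcal E(t''-)\big).
\]
By the triangle and Cauchy--Schwarz inequalities,
\[
\mathcal W_2(\rho_1,\rho_S)^2\le S\,\mathcal E(1)\le CS\big(F(x)+\eps_0\log(S/\eps_0)\big).
\]
Since $\E|X_S-x|^2=\mathcal W_2(\rho_0,\rho_S)^2$, the claim follows from \eqref{first}.
\end{proof}

We state the decay of the loss in a form that will also serve in Section \ref{sec:neg}. Let
\[
b_*=\min\Big\{\frac a{2\beta},\frac1{2\beta-1}\Big\},\qquad\text{with }1/0=\infty .
\]

\begin{lem}\label{lem:loss}
Let $a>0$, $\beta\in[1/2,1)$, $0<b<b_*$ and $T\ge1$. Let $U\ge0$ be an It\^o process from time $T$ up to a stopping time $\tau$, with $U_T$ given. Suppose that its drift is at most $-\alpha U^{2\beta}+Kt^{-a}$ and that $d\langle U\rangle_t\le Kt^{-a}U_t\,dt$. Then
\[
\Pr\big(U_t\ge t^{-b}\text{ for some finite }t\in[T,\tau]\big)\le T^bU_T+C/T,
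\]
where $C$ depends only on $a,b,\alpha,\beta,K$.
\end{lem}

\begin{proof}
We may assume that $T$ is large and that $T^bU_T\le1$. For $p\ge2$, the drift of $(t^bU_t)^p$ is at most
\[
p\,t^{bp}U^{p-1}\big(bU/t-\alpha U^{2\beta}+pKt^{-a}\big).
\]
The bracket can be positive only if $U\le Ct^{-b_*}$. So the drift is at most $Ct^{bp-b_*(p-1)}$, which is at most $Ct^{-2}$ for a large fixed $p$. Now apply optional stopping at the first time when $t^bU_t=1$.
\end{proof}

The lemma applies to $U=F(X)$ as long as the \L{}ojasiewicz inequality holds along the path. This follows from \eqref{temp}, the bound $|\nabla F|^2\le CF$, and the It\^o--Krylov formula, which is valid for functions with Lipschitz gradient.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $0<\kappa\le(r-\ell)/5$. Multiply $F$ by a smooth cutoff that is supported in $B(\theta_0,r)$ and equals $1$ on $B(\theta_0,r-\kappa)$. The new loss is non-negative and has a bounded Lipschitz gradient. The bounds depend only on the listed constants, since $|\nabla F(\theta_0)|\le F(\theta_0)/r+C_Lr/2$. We run \eqref{sgd} with the new loss and the same $Z_k$. It suffices to show that these iterates stay in $B(\theta_0,r-2\kappa)$ and converge to a zero. By Proposition \ref{prop:couple}, it is in turn enough to show that, with probability at least $1-\delta/2$, the diffusion stays in $B(\theta_0,r-3\kappa)$ and converges to a zero.

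Since $a>2\beta$ and $\beta<1$, we have $b_*>1$. Fix $1<b<b_*$ and $0<\nu<(b-1)/2$, and let $T\ge2$ be a constant to be chosen. As $n_0\to\infty$, the diffusion converges in probability to the gradient flow, uniformly on $[0,T]$. So for large $n_0$, with probability at least $1-\delta/4$, it stays in $B(\theta_0,r-4\kappa)$ until time $T$ and satisfies $F(X_T)\le CT^{-b_*}$, where $C$ does not depend on $T$. Let $\tau$ be the exit time from $B(\theta_0,r-2\kappa)$. By Lemma \ref{lem:loss},
\begin{equation}\label{decay}
F(X_t)\le t^{-b}\qquad\text{for }T\le t\le\tau,
\end{equation}
outside a further event of probability $CT^{b-b_*}+C/T$.

For $S\in\{T,2T,4T,\dots\}$, let $\tau_S$ be the first time after $S$ at which $|X_t-X_S|=2S^{-\nu}$, and let
\[
E_S=\big\{\tau_S\le2S,\ F(X_S)\le S^{-b},\ F(X_{\tau_S})\le S^{-b}\big\}.
\]
On $E_S$, the point $X_{3S}$ is at distance at least $S^{-\nu}$ from $X_S$ or from $X_{\tau_S}$. Apply Lemma \ref{lem:speed} at the times $S$ and $\tau_S$, using the strong Markov property. By \eqref{temp} and $b<a$,
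\[
\Pr(E_S)\le CS^{1+2\nu}\big(S^{-b}+S^{-a}\log S\big)\le CS^{1+2\nu-b}.
\]
The exponent is negative. We can therefore choose $T$ so that
\[
CT^{b-b_*}+C/T+\sum_S\Pr(E_S)\le\delta/4,\qquad \sum_S2S^{-\nu}\le\kappa .
\]

Suppose that \eqref{decay} holds and that no $E_S$ occurs. Then $|X_t-X_S|\le2S^{-\nu}$ whenever $S\le t\le\min\{2S,\tau\}$. Hence $X$ stays in $B(\theta_0,r-3\kappa)$ up to time $\tau$, which forces $\tau=\infty$. The same bounds show that $X_t$ converges, and its limit is a zero of $F$ by \eqref{decay}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For large $k$, smoothness gives
\begin{equation}\label{descent}
\E[F(\theta_{k+1})\mid\cF_k]\le F(\theta_k)-\tfrac12\eta_k|\nabla F(\theta_k)|^2+C\eta_k^2 .
\end{equation}
By supermartingale convergence, $F(\theta_k)$ converges and $\sum_k\eta_k|\nabla F(\theta_k)|^2<\infty$ almost surely. So $F(\theta_k)\to0$ by \eqref{global}. Put $r=(2C_L)^{-1/2}$. When $F(\theta_k)$ is small enough, we have $F\le1$ on $B(\theta_k,r)$, and Assumption \ref{a1} holds at $\theta_k$ with $\ell\le r/2$. Apply Theorem \ref{thm:main} conditionally on $\cF_k$, with $n_0+k$ in place of $n_0$. Then let $k\to\infty$ and $\delta\to0$.
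\end{proof}

\section{Non-convergence below the critical exponents}\label{sec:neg}
We first show that Theorem \ref{thm:main} fails for every covariance that is not a multiple of the identity.

\begin{thm}\label{thm:ratchet}
Let $\Sigma$ be a covariance matrix that is not a multiple of $I$. There is a loss $F\ge0$ with Lipschitz gradient and $|\nabla F|^2\ge F$ on $\R^d$ that has the following property. For every noise satisfying Assumption \ref{a3} with this $\Sigma$, and for all $\theta_0,\gamma,n_0$, the iterates are almost surely unbounded if $q<2/3$, and almost surely do not converge if $q=2/3$.
\end{thm}

If $\theta_0$ is a zero of this loss, then Assumptions \ref{a1} and \ref{a2} hold for every $r$ and every $\beta$.

\begin{proof}
\emph{The loss.} Some unit vector is not an eigenvector of $\Sigma$. We can therefore choose orthonormal coordinates in which $\Sigma_{12}<0$, and then $\Sigma_{11},\Sigma_{22}>0$. All functions below depend only on the first two coordinates $(x,y)$. Put $s_1=\Sigma_{11}/\Sigma_{22}$, $s_2=\Sigma_{12}/\Sigma_{22}$, and
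\[
\mathcal D=s_1\partial_x^2+2s_2\partial_x\partial_y+\partial_y^2,\qquad \cL_0=\mathcal D-y\partial_y .
\]
Fix a nonzero $A\in C_c^\infty((1,2))$, regarded as a function of $y$, and let
\[
\chi=A\cos x,\qquad f=(A''-yA'-s_1A)\sin x+2s_2A'\cos x,\qquad g=-\nabla f\cdot\nabla\chi .
\]
Then $\partial_xf=\cL_0\chi$. Average $g$ over $x\in[0,2\pi]$, and over $y$ with the standard Gaussian law $\pi_0$. Gaussian integration by parts gives
\[
\bar g=-s_2\int(AA'+A'A'')\,d\pi_0=-\frac{s_2}2\int y\,(A^2+A'^2)\,d\pi_0>0 .
\]
This is where anisotropy is used. For a small $\delta>0$ and $\Lambda=\delta^{-2}$, define
\[
F=\tfrac12y^2+\delta\Phi,\qquad \Phi(\theta)=\sum_{j\in\mathbb Z}\Lambda^{-2j}f(\Lambda^j\theta).
\]
The summands have disjoint supports. So $|\Phi|\le Cy^2$ and $|\nabla\Phi|\le C|y|$, and $\nabla\Phi$ is $C$-Lipschitz, with $C$ independent of $\delta$. For small $\delta$ we get $F\ge y^2/4$ and $|\nabla F|^2\ge F$. Also $F(\Lambda\theta)=\Lambda^2F(\theta)$. The terms with $j\ne0$ vanish unless $0<y<2/\Lambda$ or $y>\Lambda$, so
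\begin{equation}\label{others}
|\nabla(\Phi-f)|\le C\delta^2(1+y^2).
\end{equation}

\emph{A function with positive drift.} The semigroup of $\cL_0$ is $P_tg(x,y)=\E\,g(x+N_1,e^{-t}y+N_2)$. Here $(N_1,N_2)$ is a centered Gaussian vector with variances $2s_1t$ and $1-e^{-2t}$, and covariance $2s_2(1-e^{-t})$. As $t\to\infty$, the conditional variance of $N_1$ given $N_2$ tends to infinity. Since $g$ is bounded, Lipschitz and periodic in $x$, it follows that $|P_tg-\bar g|\le o(1)(1+|y|)$.

Put $\kappa=\bar g/4$ and fix $T$ with $P_Tg\ge\bar g-\kappa(1+y^2)$. The function $w=\int_0^TP_tg\,dt$ is bounded together with its derivatives, and $\cL_0w=P_Tg-g$. Let
\[
V=x+\delta\chi+\delta^2(w-\kappa y^2).
\]
Using $\partial_xf=\cL_0\chi$, we compute
\begin{align*}
\mathcal DV-\nabla F\cdot\nabla V={}&\delta^2\big(P_Tg-2\kappa+2\kappa y^2\big)\\
&-\delta\nabla(\Phi-f)\cdot\nabla(x+\delta\chi)-\delta^3\nabla\Phi\cdot\nabla(w-\kappa y^2).
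\end{align*}
By \eqref{others}, this is at least $(\kappa\delta^2-C\delta^3)(1+y^2)$. We fix $\delta$ so small that
\begin{equation}\label{push}
\mathcal DV-\nabla F\cdot\nabla V\ge2c_0>0\quad\text{everywhere}.
\end{equation}

\emph{The iterates.} The second and third derivatives of $V$ are bounded. Choose $\lambda_0\in(0,1)$ with $(1-\lambda_0)\sup|\mathcal DV|\le c_0$. For large $j$, let $I_j$ be the interval of indices $k$ for which
\[
\lambda_k:=\Lambda^{2j}\eta_k\Sigma_{22}/2\in[\lambda_0,1].
\]
If $k_j$ is its first element, then $\Lambda^{-j}\asymp k_j^{-q/2}$ and $S_j:=\sum_{k\in I_j}\eta_k\asymp k_j^{1-q}$.

Let $\vartheta_k=\Lambda^j\theta_k$, with second coordinate $y_k$. By self-similarity,
\[
\vartheta_{k+1}=\vartheta_k-\eta_k\nabla F(\vartheta_k)-\Lambda^j\eta_kZ_k,
\]
and the last term has conditional covariance $2\eta_k\lambda_k\Sigma/\Sigma_{22}$. From \eqref{descent}, $|\nabla F|^2\ge F$ and $q<1$, the usual induction gives $\E F(\theta_k)\le C\eta_k$ (Chung's lemma; see \cite[Lemma 4.1]{AL}). So $\E y_k^2\le C$ on $I_j$ and at the index following it. For $k\in I_j$, Taylor's formula and \eqref{push} give
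\begin{align*}
\E[V(\vartheta_{k+1})-V(\vartheta_k)\mid\cF_k]&\ge c_0\eta_k-C\eta_k^{3/2}(1+y_k^2),\\
\operatorname{Var}(V(\vartheta_{k+1})\mid\cF_k)&\le C\eta_k(1+y_k^2).
\end{align*}
Over $I_j$, the error terms have total expectation $o(S_j)$, and the martingale part has variance $O(S_j)$. Also $|V-x|\le C(1+y^2)$. Hence, with probability tending to $1$, the first coordinate of $\theta_k$ increases over $I_j$ by at least
\[
\tfrac12c_0\Lambda^{-j}S_j\asymp k_j^{1-3q/2}.
\]
Almost surely this happens for infinitely many $j$, which proves both claims.
\end{proof}

\begin{rem}
Let $1/2<q\le2/3$. By Corollary \ref{cor} and Theorem \ref{thm:ratchet}, SGD converges almost surely on all Polyak--\L{}ojasiewicz losses with Lipschitz gradient if and only if $\Sigma$ is a multiple of the identity. In particular, more noise can restore convergence. It suffices to add to $Z_k$ an independent centered Gaussian vector with covariance $\|\Sigma\|I-\Sigma$.
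\end{rem}

We now show that $q_\beta$ is optimal for isotropic noise. For $\beta=1/2$ this is clear: if $F=0$, the noise is Gaussian and $q\le1/2$, then $\sum\eta_kZ_k$ diverges. For $\beta>1/2$ we use an infinitely long valley whose cross-section is a funnel. Gradient flow leaves the valley through the spout of the funnel, which is what makes the \L{}ojasiewicz inequality true. In high dimension the noisy iterates do not find the spout, and they slide along the valley forever.

\begin{thm}\label{thm:funnel}
Let $1/2<\beta<1$ and $1/2<q<q_\beta$. There are a dimension $d$, a loss $F\ge0$ satisfying \eqref{global}, and initial points $\theta_0=\theta_0(n_0)$ with $F(\theta_0)\to0$, such that for every $\gamma$ and every isotropic noise satisfying Assumption \ref{a3},
\[
\Pr(|\theta_k|\to\infty)\longrightarrow1\qquad\text{as }n_0\to\infty .
\]
Thus both Theorem \ref{thm:main} and Corollary \ref{cor} fail for this $q$.
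\end{thm}

\begin{proof}
We have $1<a<2\beta$, so $b_*=a/(2\beta)<1$. Choose $\mu,\nu,b$ with
\[
1-\beta<a-\beta<\mu<\nu<b\beta<a/2 .
\]
Choose a positive integer $p$ with $\nu p-\mu(p+2)\ge2$. Put $D=3p+5$ and $m=1/(1-\beta)>2$, and write $\theta=(x,y,z)\in\R\times\R\times\R^D$.

\emph{The loss.} We use four functions of one variable.
\begin{itemize}
\item $\psi$ is smooth and concave, equals $1-s$ for $s\ge0$, and is constant for $s\le-1$.
\item $Y$ is smooth with values in $[0,1/4]$, has bounded derivatives, and equals $e^{-x}$ for $x\ge2$.
\item $\chi$ is a smooth cutoff that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$.
\item $g$ is $C^1$, equals $y_+^m$ for $y\le1$, and is affine for $y\ge1$.
\end{itemize}
Define
\[
w=y-Y(x)\chi(|z|),\qquad u=|z|\,\psi(w/|z|),\qquad H=u_+^2,\qquad F=H+g(y),
\]
with $H=0$ when $z=0$. As a function of $(w,z)$, $u$ has a bounded gradient and a Hessian of size $O(1/|z|)$. Also $u_+\le2|z|$, and $w=y$ for $|z|\ge2$. It follows that $\nabla H$ and $\nabla F$ are Lipschitz.

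By concavity, $-1\le\psi'\le0$ and $\psi(s)-s\psi'(s)\ge1$. So at fixed $(x,y)$, the derivative of $u$ in $|z|$ is at least $1/2$. Hence
\[
\sqrt H\le|\nabla_zH|\le|\nabla F|,\qquad
\min\{g,1\}^\beta\le g'\le|\partial_yF|+2\sqrt H\le3|\nabla F|.
\]
This proves \eqref{global}. In the region $\Omega=\{x>2,\ y<1,\ |z|<1,\ w>0\}$, the loss is simply
\[
F=(|z|-w)_+^2+y^m,\qquad w=y-e^{-x}.
\]

\emph{Reduction to the diffusion.} Let $G$ be $\nabla F$ followed by the projection onto a ball so large that $G=\nabla F$ on $\{F\le1\}$. Start the clock at $T=n_0^{1-q}$, so that $\eps(t)\asymp t^{-a}$ for $t\ge T$. Choose $\theta_0$ with
\[
e^{-x}=|z|=T^{-1/m},\qquad y=2T^{-1/m}.
\]
Then $H(\theta_0)=0$ and $F(\theta_0)=2^m/T$. Write $X_t=(x,y,z)$, and set $\zeta=w+|z|$ and $\Psi=e^x-y$. In $\Omega$ we have $\nabla\Psi\cdot\nabla H=0$ and $e^x/2\le\Psi\le e^x$. So It\^o's formula gives
\begin{equation}\label{slide}
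d\log\Psi=\frac{g'(y)}\Psi\,dt+dR_t,\qquad R_T=0,
\end{equation}
where the drift of $R$ and the rate of its quadratic variation are both $O(\eps)$.

Let $\tau$ be the first time at which one of the inequalities
\begin{equation}\label{four}
F<t^{-b},\qquad H<t^{-2\nu},\qquad |R|<1,\qquad \zeta>t^{-\nu}
\end{equation}
fails. In the closure of $\Omega$, they imply $|z|-w<t^{-\nu}<|z|+w$. Hence $w>0$, $e^{-x}<y\le t^{-b/m}$, and $|z|\le y+t^{-\nu}$. So for large $T$ the diffusion cannot leave $\Omega$ before $\tau$, and on $\{\tau=\infty\}$ we have $x\to\infty$. On this event, points within $\eta_k^{1/3}$ of $X_{t_k}$ lie in $\{F\le1\}$. By Proposition \ref{prop:couple}, it remains to show that each inequality in \eqref{four} fails at time $\tau$ with probability $o(1)$ as $T\to\infty$.

\emph{The first three inequalities.} The first is covered by Lemma \ref{lem:loss}, since $T^bF(\theta_0)\to0$. Before $\tau$ we have $g'\le mF^\beta\le mt^{-b\beta}$. So the drift of $H(X_t)$ is at most
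\[
-|\nabla H|^2+|\nabla H|\,g'+C\eps\le-\tfrac12H+Ct^{-2b\beta},
\]
and $d\langle H\rangle\le C\eps H\,dt$. Lemma \ref{lem:loss}, with $(1/2,2b\beta,2\nu)$ in place of $(\beta,a,b)$, covers the second inequality. The third follows from Doob's inequality, since $\int_T^\infty\eps\,dt\to0$.

Before $\tau$ we also have $g'(y)\ge me^{-(m-1)x}\ge c\Psi^{1-m}$. By \eqref{slide}, $(\Psi e^{-R})^m$ has derivative at least $c$, and its initial value is at least $cT$. Therefore
\begin{equation}\label{height}
e^{-x}\le Ct^{-(1-\beta)}\qquad\text{for }t<\tau .
\end{equation}

\emph{The last inequality.} The force $-\nabla H$ raises $y$ and lowers $|z|$ at the same rate, and it does not decrease $x$. So its contribution to the drift of $\zeta=y-e^{-x}+|z|$ is non-negative. The process $z$ almost surely avoids $0$, and $|z|\le\zeta$. It\^o's formula shows that the drift of $\zeta$ is at least
\[
\frac{(D-1)\eps}{\zeta}-g'(y)-\eps,\qquad\text{and that}\qquad d\langle\zeta\rangle\le6\eps\,dt .
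\]
Suppose that $\zeta\le t^{-\mu}$. Then $y\le\zeta+e^{-x}\le Ct^{-(1-\beta)}$ by \eqref{height}, so $g'(y)\le Ct^{-\beta}$. On the other hand, $\eps/\zeta\ge ct^{\mu-a}$ and $\mu-a>-\beta$. For large $T$, the drift of $\zeta$ is therefore at least $(D-2)\eps/\zeta=3(p+1)\eps/\zeta$. This makes the drift of $\zeta^{-p}$ non-positive.

If instead $\zeta>t^{-\mu}$, the drift of $\zeta^{-p}$ is at most $Ct^{\mu(p+2)}$. In both cases, $(t^\nu\zeta)^{-p}$ has drift at most $Ct^{-2}$. Its initial value tends to $0$ because $\nu>1-\beta$. By optional stopping, it reaches $1$ by time $\tau$ with probability $o(1)$.
\end{proof}

\begin{rem}
The dimension in Theorem \ref{thm:funnel} grows as $q\uparrow q_\beta$. For $\beta>1/2$ we have not settled the endpoint $q=q_\beta$ or the critical exponent in a fixed dimension. Covariances that depend on $\theta$ are not covered by our results.
\end{rem}

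\appendix
\section{Proof of Lemma \ref{lem:block}}
The claimed bound is stable under uniform approximation of $G$, so we may assume that $G$ is smooth with bounded derivatives. We condition on $\cF_k$ and put $h=\eta_k$. Divide space by $\sigma\sqrt h$, and use the clock $ds=\eps(t)\,dt/\eps(t_k)$. The diffusion and the iteration become
\[
d\bar Y_s=G_s(\bar Y_s)\,ds+dW_s,\qquad
Y_{i+1}=Y_i+h_iG_{s_i}(Y_i)+\sqrt{h_i}\,\xi_i\quad(0\le i<N).
\]
Here $h_i=s_{i+1}-s_i=\eta_{k+i}^2/h\in[h/4,h]$, $N\le4/h$ and $s_N\le2$. The field $G_s$ does not depend on $s$ within a step, is $C$-Lipschitz, and is bounded by $Ch^{-1/2}$. The vectors $\xi_i=-Z_{k+i}/\sigma$ are conditionally centered, with covariance $I$ and bounded sixth moments. We must show that the laws of $Y_N$ and $\bar Y_{s_N}$ are within $Ch^{1/2-\omega}$ in $\mathcal W_2$. Let $P_{s,s'}$ denote the transition kernels of $\bar Y$.

\emph{A derivative estimate.} Consider a time interval of length $\tau\le2$, relabeled as $[0,\tau]$. Let $f\in C_c^\infty(\R^d)$ and $u_s=P_{s,\tau}f$. Fix a point $x$, and put
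\[
B=B(x,3\sqrt\tau),\qquad K^2=\min_{x'\in B}P_{0,\tau}|\nabla f|^2(x').
\]
We claim that on $B$,
\begin{equation}\label{deriv}
|\nabla u_0|+\tau^{1/2}|\nabla^2u_0|+\tau^{1-\omega}[\nabla^2u_0]_{1-2\omega}\le CK,
\end{equation}
where $[\cdot]_{1-2\omega}$ is the H\"older seminorm.

Differentiating the stochastic flow gives $|\nabla u_s|\le CP_{s,\tau}|\nabla f|$. For $s\le\tau/2$ we also have Wang's Harnack inequality \cite{Wa},
\[
\big(P_{s,\tau}|\nabla f|(y)\big)^2\le e^{C|y-y'|^2/\tau}\,P_{s,\tau}|\nabla f|^2(y').
\]
To obtain it in the present setting, add $(y'-y)(\tau-t)/(\tau-s)$ at time $t$ to the solution started at $y$. The result starts at $y'$, has the same endpoint, and solves the equation with an extra drift bounded by $C|y-y'|/\tau$. Girsanov's theorem and the Cauchy--Schwarz inequality give the bound.

Let $\dot\varphi_s=G_s(\varphi_s)$ with $\varphi_0=x$. The diffusion started at any $x'\in B$ is within $C\sqrt\tau$ of $\varphi_s$ at time $s$ with probability at least $1/2$. Average the Harnack inequality over its position $y'$ on that event. This shows that $v(s,y)=\nabla u_s(\varphi_s+y)$ satisfies $|v|\le CK$ for $0\le s\le\tau/2$ and $|y|\le4\sqrt\tau$. Differentiating the backward equation gives
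\[
\partial_sv+\tfrac12\Delta v+\big(G_s(\varphi_s+y)-G_s(\varphi_s)\big)\cdot\nabla v=-(DG_s)^\top v .
\]
Rescale time by $\tau$ and space by $\sqrt\tau$. This becomes a backward heat equation on $[0,1/2]\times B(0,4)$, with a bounded first-order coefficient and a right side bounded by $CK$. For such an equation, interior $W^{2,1}_p$ estimates and Sobolev embedding \cite[Chapters II and IV]{LSU} bound the $C^{1,1-2\omega}$ norm of $v(0,\cdot)$ on $B(0,3)$ by a constant times the suprema of $|v|$ and of the right side. This proves \eqref{deriv}.

\emph{Replacing one step.} Let $\mu_i$ be the law obtained by running the iteration for $i$ steps and then the diffusion until time $s_N$. Put $j=N-i$. It suffices to prove
\begin{equation}\label{onestep}
\mathcal W_2(\mu_i,\mu_{i+1})\le C\sqrt h\,j^{-1+\omega},
\end{equation}
because these bounds sum to at most $C\sqrt h\,N^\omega$. Since $\mathcal W_2^2$ is jointly convex, we may condition on the first $i$ steps.

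Let $x=Y_i+h_iG_{s_i}(Y_i)$ and $P=P_{s_{i+1},s_N}$. The kernel $P$ expands $\mathcal W_2$ by at most a constant factor. One step of the diffusion from $Y_i$ is within $Ch^{3/2}\le C\sqrt h/j$ in $L^2$ of $x+\sqrt{h_i}\,\xi^*$, where $\xi^*$ is standard Gaussian. This settles the case $j=1$. For $j\ge2$, the remaining time $\tau=s_N-s_{i+1}$ lies in $[jh/8,jh]$.

Replace each of $\xi_i$ and $\xi^*$ by zero when its norm exceeds $\sqrt j$. By the sixth moment bound, this changes each of them by at most $C/j$ in $L^2$. The first and second moments of the two truncated vectors therefore agree up to $C/j$. Let $\nu$ and $\nu^*$ be the laws of $x+\sqrt{h_i}\,\xi$ for the two truncated vectors $\xi$. Both are supported in $B$. Expanding $Pf$ to second order at $x$ and using \eqref{deriv}, we obtain
\begin{align*}
\Big|\int f\,d(\nu P-\nu^*P)\Big|
&\le CK\Big(\frac{\sqrt h}j+\frac h{j\sqrt\tau}+\frac{h^{3/2-\omega}}{\tau^{1-\omega}}\Big)\\
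&\le C\sqrt h\,j^{-1+\omega}\Big(\int|\nabla f|^2\,d(\nu P)\Big)^{1/2}.
\end{align*}
Peyre's inequality \cite{Pe} states that
\[
\mathcal W_2(\mu,\mu')\le2\sup\Big\{\Big|\int f\,d(\mu-\mu')\Big|:\ f\in C_c^\infty,\ \int|\nabla f|^2d\mu\le1\Big\}.
\]
Hence $\mathcal W_2(\nu P,\nu^*P)\le C\sqrt h\,j^{-1+\omega}$. Adding the errors of order $\sqrt h/j$ from the truncation and from the diffusion step gives \eqref{onestep}. \qed

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{AL} J. An and J. Lu. Convergence of stochastic gradient descent under a local \L{}ojasiewicz condition for deep neural networks. arXiv:2304.09221.
\bibitem{Ch} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.
\bibitem{CS} P. Chaudhari and S. Soatto. Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks. \emph{ICLR}, 2018.
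\bibitem{CYBJ} X. Cheng, D. Yin, P. Bartlett and M. Jordan. Stochastic gradient and Langevin processes. \emph{ICML}, 2020.
\bibitem{Da} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. B}, 79, 2017.
\bibitem{DML} A. Damian, T. Ma and J. D. Lee. Label noise SGD provably prefers flat global minimizers. arXiv:2106.06530.
\bibitem{DK} S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for \L{}ojasiewicz-landscapes. arXiv:2102.09385.
\bibitem{DK2} S. Dereich and S. Kassing. Cooling down stochastic differential equations: almost sure convergence. \emph{Stochastic Process. Appl.}, 152, 2022.
\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29, 1998.
\bibitem{LSU} O. Ladyzhenskaya, V. Solonnikov and N. Ural'ceva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
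\bibitem{Le} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
\bibitem{LTE} Q. Li, C. Tai and W. E. Stochastic modified equations and dynamics of stochastic gradient algorithms I. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{MHKC} P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.
\bibitem{Na} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80, 1958.
\bibitem{Pe} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24, 2018.
\bibitem{QMM} J. Qiu, B. Ma and A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: a time window-based analysis. arXiv:2405.16954.
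\bibitem{RRT} M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{COLT}, 2017.
\bibitem{Re} P. Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.}, 361, 2002.
\bibitem{Ta} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 125, 2015.
\bibitem{Vi} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Wa} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields}, 109, 1997.
\bibitem{WKAD} S. Weissmann, S. Klein, W. Azizian and L. D\"oring. Almost sure convergence rates of stochastic gradient methods under gradient domination. arXiv:2405.13592.
\bibitem{Wo} S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. arXiv:2105.01650.
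\bibitem{Zh} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields}, 170, 2018.
\end{thebibliography}
\end{document}
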